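# The Symbol Complexity of Deterministic Algorithms for Learning Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total length of the membership queries needed to learn an $n$-state automaton over $k\ge2$ letters when counterexamples have length up to $m$. Let $m\ge n$, let $k,m\le 2^{n^{1/10}}$, and let $n$ be large. We prove that every deterministic polynomial-time learner whose hypotheses are deterministic automata asks, in the worst case, $n^2/\mathrm{polylog}(km)$ membership queries of length above $m/4$. This holds over two letters and for any polynomial number of equivalence queries. If such a learner makes at most $n$ equivalence queries, the optimal total length is $n^2m+kn^3$, up to factors $\mathrm{polylog}(km)$. For randomized learners we obtain only a lower bound of $nm/\mathrm{polylog}(km)$.

## 1 Introduction

Angluin [Ang87] showed that deterministic finite automata (dfa) are learnable in polynomial time from membership and equivalence queries. Balcázar, Díaz, Gavaldà and Watanabe [BDGW97] describe her algorithm and its successors [RS93, KV94] through one structure, the observation pack. Their algorithm makes at most $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries. They prove that $\Omega(kn^2)$ membership queries are necessary if $o(kn)$ equivalence queries are made. They ask what happens for very small alphabets, and whether the number of queries has to depend on $m$.

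A count of queries hides most of the cost of long counterexamples. The experiments in a pack are suffixes of counterexamples, so almost every query may have length close to $m$. The total length of the membership queries is called the *symbol complexity*. For packs it is $O(kn^2m+nm\log m)$ when $m\ge n$, and the later algorithms TTT and $L^\#$ have the same worst-case bound [Isb15, VGRW22]. One might hope to spend a few long queries on shortening each counterexample, and to do the quadratic part of the work on short words.

We show that no efficient deterministic learner can achieve this. In the range of parameters given in the abstract, almost $n^2$ of its queries must be long (Theorem 6.1). Thus, over a fixed alphabet, the symbol complexity of packs can be improved deterministically by at most a polylogarithmic factor. Over large alphabets there is room for improvement, since $kn^2m$ can be replaced by $n^2m\log m+kn^3$ (Theorem 5.1).

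We know of no earlier lower bound on the symbol complexity of learning dfa that grows with $m$. The closest results are the bound of [BDGW97] and its improvement by Kruger, Garhewal and Vaandrager [KGV23], which count queries, and Vasilevskii's cubic bound on the length of checking experiments [Vas73].

Our teacher answers according to a language outside the target class, as in the theory of certificates [HPRW96]. It chooses uninformative counterexamples, as in [Ang90]. The main work is to show that a small dfa agrees with all these answers. For this we compress a stack into about $\sqrt Q$ states, so that $Q$ prescribed misuses of the stack are all detected. Checking a stack with little memory goes back to [BEGKN94]. We also use the step-by-step exposure of random permutations from [BS87] and the lopsided local lemma [ES91].

## 2 Preliminaries

The empty word is $\lambda$, and logarithms are binary. The target $T$ is a language over an alphabet $\Sigma$ of $k\geq2$ letters, accepted by a dfa with at most $n$ states. A membership query $x$ returns $T(x)\in\{0,1\}$. An equivalence query presents a dfa, the *hypothesis*, and returns YES or a counterexample. The learner must continue until an equivalence query is answered YES, so its final output counts as a query.

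As in [BDGW97], a learner is *efficient* if its running time, at every moment, is polynomial in $n$, $k$ and the length of the longest counterexample so far. Our lower bound needs less. Given $n$, $m$ and $k$, call a learner *$S$-bounded* if, as long as it has received no counterexample longer than $m$, it asks at most $S$ queries and its hypotheses have at most $S$ states. It may know $n$ and $m$ and use unlimited time. For $m\ge n$, an efficient learner is $(km)^{O(1)}$-bounded.

We write $\#symb(A,n,m,k)$ for the worst-case total length of the membership queries that $A$ asks before receiving any counterexample longer than $m$. Equivalence queries contribute nothing to it.

## 3 Stack Sketches

Let $\Gamma=\{0,1,\bar0,\bar1\}$. We call $0,1$ *pushes* and $\bar0,\bar1$ *pops*. For a binary string $x=b_1\cdots b_\ell$, put $\bar x=\bar b_\ell\cdots\bar b_1$. The *height* of a word is its number of pushes minus its number of pops.

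A stack of depth $D$ has exponentially many contents. We let different contents share a state, provided that every push can be undone.

**Definition 3.1** *A* sketch *of depth $D$ consists of disjoint vertex sets $V_0=\{\lambda\},V_1,\dots,V_D$ and, for each bit $b$ and each $1\le i\le D$, an injection $V_{i-1}\to V_i$. The letter $b$ acts by these injections, and $\bar b$ by their partial inverses. A word is* accepted *if its walk from $\lambda$ is defined and ends in $\lambda$.*

A *tour* is a nonempty word of height $0$ whose prefixes have heights in $[0,D]$ and which has no factor $b\bar b$ or $\bar bb$. A true stack rejects every tour at its first pop. A much smaller sketch can reject any given collection of tours, however long they are.

**Theorem 3.2** *Let $D,Q\ge1$, and let $Y$ be a set of at most $Q$ tours. There is a distribution on sketches of depth $D$ with $O(D^8\sqrt Q)$ vertices under which the tours in $Y$ are never accepted, and every other tour is accepted with probability at most $1/\sqrt Q$.*

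The rest of this section is the proof. If $Q\ge4^D$, the true stack has fewer than $2\sqrt Q$ vertices and we are done. So assume $Q<4^D$, and set
$$s=20D^2(D+1),\qquad N=\lceil12s^2\sqrt Q\,\rceil .$$
Since $s\le40D^3$ and $960D^34^D\le e^{10D}$, we have
$$Qe^{-10D}\le \frac1{24s}.\tag{1}$$

### 3.1 Random Matchings

Consider finitely many independent, uniformly random perfect matchings of disjoint complete bipartite graphs. We call the points being matched *ports*. A *pattern* is the event that certain disjoint pairs of ports, at least one and at most $s$, are all matched. Given a family of patterns, the *load* of a port is the sum of the probabilities of the patterns that mention it.

The next lemma is a form of the lopsided local lemma [ES91, LS07], with the conditional estimate used in [HSS11]. We include its short proof.

**Lemma 3.3** *Let $\mathcal B$ be a family of patterns in which every load is at most $1/(8s)$. With positive probability no pattern of $\mathcal B$ occurs. Conditioning on this at most doubles the probability of any pattern.*

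*Proof.* For $\mathcal S\subseteq\mathcal B$, let $E(\mathcal S)$ be the event that no pattern of $\mathcal S$ occurs.

Suppose first that a pattern $X$ shares no port with any member of $\mathcal S$. Let $X'$ be any assignment of partners to the left ports of $X$. Choose a permutation of the right ports of each graph that takes the partners in $X$ to those in $X'$ and fixes all ports mentioned by neither. It maps the outcomes in $X$ bijectively to those in $X'$. Every new pair it creates contains a port of $X$, so it preserves $E(\mathcal S)$. Thus $\Pr[E(\mathcal S)\mid X]\le\Pr[E(\mathcal S)\mid X']$. Averaging over $X'$ gives
$$\Pr[X\cap E(\mathcal S)]\le\Pr[X]\Pr[E(\mathcal S)].\tag{2}$$

We now prove both claims for every $\mathcal S\subseteq\mathcal B$, by induction on its size. Adding a pattern $B$ multiplies $\Pr[E(\mathcal S)]$ by at least $1-2\Pr[B]>0$, which gives positivity. Given $X$, let $\mathcal S_1$ contain the members of $\mathcal S$ that share a port with it, and let $\mathcal S_2$ contain the others. If $\mathcal S_1$ is empty, use (2). Otherwise (2) and induction give
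$$\Pr[X\mid E(\mathcal S)]\le\frac{\Pr[X\mid E(\mathcal S_2)]}{1-\sum_{B\in\mathcal S_1}\Pr[B\mid E(\mathcal S_2)]}\le\frac{\Pr[X]}{1-2\cdot2s/(8s)}=2\Pr[X].\qquad\square$$

### 3.2 Building the Sketch

A stack content that matters to many tours would cause a large load. We give each such content a vertex of its own, and map the others at random.

Write a tour as $\rho=x_1\bar y_1\cdots x_t\bar y_t$, where the $x_i,y_i$ are nonempty binary strings. Let $h_i$ be the height reached after $\bar y_i$. For each $i\le\min(s,t)$ with $h_i\le|x_1|$, let $c_i$ consist of the first $h_i$ bits of $x_1$ followed by $y_i$. Let $C(\rho)$ be the set of prefixes of $x_1$ and of these $c_i$. It has at most $s+1$ strings of each length.

Put $\theta=(s+1)Q/N$. Let $P$ consist of $\lambda$ and the strings that belong to $C(\rho)$ for more than $\theta$ tours $\rho\in Y$. Then $P$ is prefix-closed and has at most $N$ strings of each length.

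The set $V_i$ consists of the strings of length $i$ in $P$, called *private* vertices, and $2iN$ further *shared* vertices. The total is at most $(D+1)^2N=O(D^8\sqrt Q)$. Whenever $cb\in P$, the push $b$ takes $c$ to $cb$, and we call this a *tree edge*.

To define the other pushes $b$ from $V_{i-1}$ to $V_i$, we match two sets of ports.

- The right ports are the $2iN$ pairs $(u,\bar b)$ with $u\in V_i$ shared.
- The left ports are the pairs $(v,b)$ with $v\in V_{i-1}$ for which the push is still undefined, together with enough *dummies* to bring their number to $2iN$.

There are at least $N$ dummies, because $|V_{i-1}|\le(2i-1)N$. Choose a uniformly random perfect matching, independently for each $i$ and $b$. If $(v,b)$ is matched with $(u,\bar b)$, then $b$ takes $v$ to $u$. If $(u,\bar b)$ is matched with a dummy, then $\bar b$ is undefined at $u$. Every outcome is a sketch.

A left port $(c,b)$ with $c\in P$ is *special* for a tour $\rho$ if $cb\in C(\rho)$. As $cb\notin P$, each port is special for at most $\theta$ tours of $Y$.

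### 3.3 Following a Tour

Fix any tour $\rho$, not necessarily in $Y$, and follow its walk from $\lambda$. A step through a port is a *crossing*. The $j$-th crossing leaves through a port $\alpha_j$ and arrives through its partner $\beta_j$.

**Lemma 3.4** *The following hold for $j\le s$.*

*(a) Either the walk gets stuck before any crossing, or $\alpha_1$ is special.*

*(b) If $\alpha_{j+1}=\alpha_1$, or if $\rho$ is accepted with exactly $j$ crossings, then $\beta_j$ is special.*

*(c) $\alpha_{j+1}\ne\beta_j$.*

*(d) Given the walk up to $\alpha_j$ and a port $p$, at most one value of $\beta_j$ leads to $\alpha_{j+1}=p$.*

*(e) For each port $p$ there is a set $F(p)$ of at most $s$ ports, independent of $j$ and of the matchings, such that $\beta_j=p$ implies $\alpha_{j+1}\in F(p)$ whenever $\alpha_{j+1}$ exists.*

*Proof.* The first pop of $\bar y_i$ does not match the push before it. Hence it is undefined if that push reached a private vertex, and is a crossing otherwise. In particular, either $x_1\in P$ and the walk gets stuck, or the first crossing lies in $x_1$. This proves (a). It also follows that the $j$-th crossing lies in $x_i$ or $\bar y_i$ for some $i\le j$.

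Suppose that the walk goes on from $\beta_j$ to another crossing, or to the end of $\rho$. There are two cases.

- If $\beta_j$ is at a shared vertex, the next letter is a crossing from the same vertex.
- If $\beta_j=(c,b)$ with $c$ private, the crossing was a pop in some $\bar y_i$. The walk descends along tree edges to a string $c^\circ$ of length $h_i$, and $cb$ is a prefix of $c^\circ y_i$. Then either $\rho$ ends, or the walk climbs along $x_{i+1}$ and makes its next crossing there.

In (b) we are in the second case, and $c^\circ$ is a prefix of $x_1$. So $c^\circ y_i=c_i$, and $\beta_j$ is special.

For (c), recall that no letter of a tour is followed by its inverse. The walk therefore cannot leave through $\beta_j$ at once, nor return to its vertex along tree edges.

For (d), the letter and the height of the $j$-th crossing are given. If $p$ is at a shared vertex, then $\beta_j$ is at that vertex. If $p$ is at a private vertex, its prefix of length $h_i$ is $c^\circ$, which determines $\beta_j$.

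For (e), the port $p$ determines the direction and the height of the crossing. Since $i\le s$, this leaves at most $s$ positions in $\rho$. Each position, together with $p$, determines $\alpha_{j+1}$. $\square$

We reveal the matched pairs one crossing at a time. After revealing $\beta_j$, we apply the first of the following rules that fits.

- If $\beta_j$ is a dummy, stop.
- If $\beta_j$ is special, stop with an *alarm of type 1*.
- If the walk makes no further crossing, stop.
- If $\alpha_{j+1}$ is one of the ports already revealed, stop with an *alarm of type 2*.
- If $j=s$, stop with an *alarm of type 3*.
- Otherwise continue.

By (a) and (b), a tour that raises no alarm is rejected.

Given the past, $\beta_j$ is uniform on at least $2N-s\ge N$ ports. By (d), for any fixed port $p$,
$$\Pr[\,p\in\{\beta_j,\alpha_{j+1}\}\mid\text{past}\,]\le2/N.\tag{3}$$
At most $s+1$ values of $\beta_j$ are special. By (c) and (d), at most $2s-1$ values raise an alarm of type 2. Summing over at most $s$ crossings,
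$$\Pr[\,\text{a later alarm of type 1 or 2}\mid\text{past}\,]\le3s^2/N.\tag{4}$$

A crossing that is a push ends at a shared vertex, so the next letter is again a crossing. Hence there is a pop among any $D+1$ consecutive crossings. Each such pop meets a dummy with conditional probability at least $N/(2DN)$. Therefore
$$\Pr[\,\text{alarm of type 3}\,]\le\Bigl(1-\frac1{2D}\Bigr)^{20D^2}\le e^{-10D}.\tag{5}$$
This is the purpose of the dummies: they make the length of the tour irrelevant.

### 3.4 Avoiding All Alarms

Each sequence $\alpha_1,\beta_1,\dots,\alpha_j,\beta_j$ that ends in an alarm defines a pattern. The pattern occurs exactly when following $\rho$ produces that sequence, so the patterns of one tour are disjoint events. Let $\mathcal B$ consist of these patterns for all $\rho\in Y$.

We bound the load of a port $p$. Alarms of type 3 contribute at most $Qe^{-10D}$ in total. For the other two types, a tour for which $p$ is special contributes at most $3s^2/N$, by (4).

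Now take a tour for which $p$ is not special, so that $p\neq\alpha_1$. An alarm of type 1 or 2 at crossing $j$ can mention $p$ in two ways, and each requires two coincidences.

1. We have $p\in\{\beta_i,\alpha_{i+1}\}$ for some $i<j$. By (3) and (4), this has probability at most $s\cdot(2/N)\cdot(3s^2/N)$.
2. We have $p=\beta_j$. The alarm is then of type 2, and $\alpha_{j+1}$ is neither $\alpha_1$ nor $\beta_j$, by (b) and (c). By (e), the set $\{\beta_i,\alpha_{i+1}\}$ meets $F(p)$ for some $i<j$. The probability of this, followed by $\beta_j=p$, is at most $s\cdot(2s/N)\cdot(s/N)$.

Such a tour contributes at most $8s^3/N^2$. Using (1), the load of $p$ is at most
$$Qe^{-10D}+\frac{3s^2\theta}N+\frac{8s^3Q}{N^2}\le\frac1{24s}+\frac{12s^3Q}{N^2}\le\frac1{8s}.$$

By Lemma 3.3 we may condition on the event that no tour of $Y$ raises an alarm. All these tours are then rejected. The conditioning at most doubles the alarm probability of any other tour, which is therefore at most $2(3s^2/N+e^{-10D})\le1/\sqrt Q$. This proves Theorem 3.2. $\square$

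## 4 A Language without Small Certificates

An observation pack with $n+1$ components proves that a language needs more than $n$ states, and $O(n^2)$ examples suffice for it [BDGW97, CF20]. We now give a language of long words for which every such proof needs almost $n^2$ negative examples, even if all positive examples are free.

Define
$$Z_0=\lambda,\qquad Z_{i+1}=0\,Z_i\,\bar0\;1\,Z_i\,\bar1 .$$
The word $Z_i$ runs a binary counter on the stack and has length $2^{i+2}-4$. For $d,g\ge1$, put $D=d+g$ and
$$K=\{\,x\,Z_d\,\bar x\mid x\in\{0,1\}^g\,\}.$$
We call the words of $K$ *keys*. The counter makes them long, and the choice of $x$ prevents a small hypothesis from describing them.

**Lemma 4.1** *Let $Q\ge1$, and let $Y\subseteq\Gamma^*\setminus K$ have at most $Q$ words. There is a distribution on dfa with $O(D^8\sqrt Q)$ states that always accept all of $K$, always reject all of $Y$, and accept each other word with probability at most $1/\sqrt Q$.*

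*Proof.* Call a word *well formed* if it starts with a push, ends on its first return to height $0$, and obeys the following rules. Here $h$ is the height reached after the letter in question.

- A push is followed by some push if $h<g$, by the push $0$ if $g\le h<D$, and by some pop if $h=D$.
- The pop $\bar0$ with $h\ge g$ is followed by the push $1$. Any other pop with $h>0$ is followed by some pop.

By induction on the definition of $Z_i$, keys are well formed.

Given a well formed word $y$, delete factors $b\bar b$ as long as possible, and call the result $\rho(y)$. Every sketch treats $y$ and $\rho(y)$ alike. For a key, $\rho(y)=\lambda$. Conversely, if $\rho(y)=\lambda$, then each pop of $y$ matches the top of the true stack. The rules then determine $y$ from its first $g$ letters, so $y$ is a key.

In a well formed word, a pop followed by a push is always $\bar01$. A deletion never creates a new pair of a pop and a push. Indeed, if $b\bar b$ stood between a pop and a push, its left neighbor would force $b=1$ and its right neighbor would force $b=0$. So $\rho(y)$ has no factor $\bar bb$, and it is a tour whenever $y\notin K$.

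Apply Theorem 3.2 to the tours $\rho(y)$ of the well formed words $y\in Y$. The dfa follows the sketch and checks the rules. The vertex determines the height, so a state need only record the vertex and the last letter. $\square$

## 5 Symbol Complexity of the Algorithms

The term $kn^2m$ arises because each long experiment is applied to every transition. It is enough to apply it to the access strings. The following combination of Angluin's table [Ang87] with the binary search of [RS93] uses counterexamples only to find new access strings.

**Theorem 5.1** *There is an efficient deterministic learner $A$ that makes at most $n$ equivalence queries, each with at most $n$ states, and for $m\ge n\ge2$ satisfies*
$$\#symb(A,n,m,k)=O(n^2m\log m+kn^3).$$

*Proof.* We keep a prefix-closed set $U$ of words that reach different states of the minimal dfa for $T$, and a suffix-closed set $E$. Initially both are $\{\lambda\}$. For $u\in U\cup U\Sigma$ we store $\mathrm{row}(u)=(T(uv))_{v\in E}$. Different words of $U$ may have equal rows.

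If some $\mathrm{row}(ua)$ differs from all rows of $U$, add $ua$ to $U$. If $u,u'\in U$ have equal rows but $T(uav)\ne T(u'av)$ for some $a\in\Sigma$ and $v\in E$, add $av$ to $E$. The second step increases the number of different rows of $U$. Thus $|U|,|E|\le n$, and all their words are shorter than $n$. Over the whole run, the table costs $O(kn^3)$ symbols.

When neither step applies, query the dfa whose states are the rows of $U$. It starts in $\mathrm{row}(\lambda)$, the letter $a$ takes $\mathrm{row}(u)$ to $\mathrm{row}(ua)$, and $\mathrm{row}(u)$ accepts if $T(u)=1$.

Let $w$ be a counterexample. Let $q_j$ be the state of the hypothesis after $j$ letters of $w$, and let $v_j$ be the remaining suffix. A *witness* for $j$ is a word $u\in U$ with $\mathrm{row}(u)=q_j$ and $T(uv_j)=T(w)$. At most $n$ queries decide whether one exists.

The word $\lambda$ is a witness for $0$, and there is none for $|w|$. Binary search finds $j$ with a witness $u$ such that $j+1$ has none. Write $v_j=av_{j+1}$. Then $ua$ has row $q_{j+1}$, and $v_{j+1}$ distinguishes it from every word of $U$ with that row. So $ua$ reaches a new state, and we add it to $U$. This happens at most $n-1$ times, each at a cost of $O(n\log m)$ queries of length at most $n+m$. $\square$

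## 6 Lower Bounds and Open Problems

Lemma 4.1 handles about $n^2$ negative answers, but a learner can afford many more queries if they are short. We therefore place several automata in series. A short query must deviate from the keys in many of them, and is rejected with overwhelming probability. Only long queries can test one automaton at a time.

**Theorem 6.1** *There is a constant $C$ with the following property. Let $k,S\ge2$ and $m\ge n$, and suppose that*
$$Q=\Bigl\lfloor\frac{n^2}{C\log^{18}(mS)}\Bigr\rfloor\ge1 .$$
*Call a membership query* long *if its length exceeds $m/4$. For each $S$-bounded learner there are a target with at most $n$ states and a teacher such that, before any counterexample longer than $m$ is given:*

*(a) if the learner is deterministic, it asks more than $Q$ long queries;*

*(b) if it is randomized, it asks more than $\sqrt Q/2$ long queries with probability at least $1/2$.*

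*Proof.* Let $g=\lceil\log4S\rceil$ and $r=2g$. Encode the letters of $\Gamma$ and a separator $\#$ by blocks of length three over two letters of $\Sigma$. We leave this encoding implicit. The words of
$$I=(K\#)^r$$
have encoded length $\mu=3r(2g-3+2^{d+2})$. Take the largest $d\ge1$ with $\mu\le m$. It exists for large $C$, since $m\ge n\ge\sqrt C\log^9(mS)$. Raising $d$ by one at most doubles $\mu$, so $\mu>m/2$. Both $r$ and $D$ are $O(\log(mS))$.

The targets have the form
$$T=L(B_1)\#\cdots L(B_r)\#,$$
where each $B_i$ comes from Lemma 4.1 with parameter $4Q$. Such a target contains $I$. It has a dfa with $O(rD^8\sqrt Q)$ states, which is at most $n$ for large $C$.

The teacher pretends that the target is $I$, and answers membership queries accordingly. Given a hypothesis $H$ with at most $S<2^g$ states, it builds two words block by block, keeping $H$ in the same state on both. From the current state, two different strings $x,x'\in\{0,1\}^g$ lead to a common state. The teacher appends $xZ_d\bar x\#$ to the first word and $x'Z_d\bar x\#$ to the second.

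After $r$ blocks, the first word is in $I$, while no block of the second is a key. Since $H$ treats them alike, it disagrees with $I$ on one of them. The teacher returns that word, whose length is $\mu$.

Let a deterministic learner interact with this teacher. Take the longest initial part of the dialog with at most $S$ queries, at most $Q$ long queries, and no hypothesis above $S$ states. We find a target for which all answers in this part are correct.

The positive examples lie in $I$, so they belong to every target. A word that is not of the form $y_1\#\cdots y_r\#$ with $y_i\in\Gamma^*$ belongs to no target. Call each remaining negative example *near* if fewer than $g$ of its blocks lie outside $K$, and *far* otherwise. A near word is longer than $\mu/2>m/4$ and is not a counterexample. So there are at most $Q$ near words.

Let $Y_i$ be the set of $i$-th blocks of near words that are not keys. Draw $B_1,\dots,B_r$ independently, using Lemma 4.1 with these sets. Every near word has a block outside $K$, so it is rejected. Each far word is accepted with probability at most $2^{-g}\le1/(4S)$. There are at most $S$ far words, so some target rejects all the negative examples.

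For this target the initial part is a legitimate dialog, and no equivalence query in it was answered YES. The learner must ask another query. It is $S$-bounded, so by maximality this is its long query number $Q+1$. This proves (a).

For (b), draw the $B_i$ with $Y_i=\emptyset$, independently of the learner's coins. For each outcome of the coins, take the initial part with at most $\lfloor\sqrt Q/2\rfloor$ long queries in place of $Q$. Each near word is accepted with probability at most $1/(2\sqrt Q)$. So all answers are correct with probability at least $1-\frac14-\frac14$, and in that case one more long query follows. Averaging gives a fixed target. Its teacher uses the counterexamples above whenever they are valid. $\square$

Taking $m=n$ shows that an efficient deterministic learner over two letters needs $\Omega(n^2/\log^{18}n)$ membership queries, for any polynomial number of equivalence queries. For these learners, this settles the small-alphabet question of [BDGW97] up to the logarithmic factor.

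The other term of Theorem 5.1 is matched by padding the argument of [BDGW97, Theorem 7.3].

**Lemma 6.2** *Let $k\ge8$ and $m\ge n\ge12$. A deterministic learner that makes at most $n$ equivalence queries has symbol complexity $\Omega(kn^3)$.*

*Proof.* Fix a letter $a$, and let $p=\lfloor(n-1)/3\rfloor\ge n/4$. A *cell* is a pair $(i,b)$ with $0\le i<p$ and $b\in\Sigma\setminus\{a\}$. Any map $f$ from cells to $\{0,\dots,p-1\}$ gives a target $\{a^{p+i}\,b\,a^{f(i,b)}\}$ with at most $3p+1\le n$ states.

The teacher keeps a set of candidate values for each cell. A cell is open while it has at least two. A membership query about an open cell is answered NO and removes at most one candidate. On an equivalence query, the teacher fixes one open cell to a value on which the hypothesis errs, and returns a counterexample from that cell.

The learner cannot finish while a cell is open. So at least $(k-1)p-n=\Omega(kn)$ cells each require $p-1$ membership queries of length above $p$. $\square$

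**Corollary 6.3** *Let $A$ be an efficient deterministic learner. For large $n$, $m\ge n$ and $k,m\le2^{n^{1/10}}$,*
$$\#symb(A,n,m,k)=\Omega\bigl(n^2m/\log^{18}(km)\bigr).$$
*If moreover $A$ makes at most $n$ equivalence queries, then*
$$\#symb(A,n,m,k)=\Omega\bigl((n^2m+kn^3)/\log^{18}(km)\bigr).$$

*Proof.* Apply Theorem 6.1(a) with $S=(km)^{O(1)}$. The range of parameters ensures $Q\ge1$. For the second bound, use Lemma 6.2 if $k\ge8$, and $kn^3\le8n^2m$ otherwise. $\square$

Theorem 5.1 matches the second bound up to a polylogarithmic factor. Some upper limit on $m$ is necessary here. An incorrect hypothesis with at most $n$ states has a counterexample shorter than $2n$, so exhaustive search learns with $k^{O(n)}$ symbols, however large $m$ is.

The main question left open is the effect of randomization. Over a fixed alphabet, and up to logarithmic factors, our bounds place the symbol complexity of efficient randomized learners between $nm$ and $n^2m$. The proof of Theorem 6.1(a) needs the learner's queries before it chooses the target, so it does not close this gap. We have also not optimized the exponent $18$, and we do not know whether the factor $\log m$ in Theorem 5.1 can be removed.
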